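# Note on the limits of distribution-free exponential bounds for error density estimation in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any density can be estimated from $n$ direct observations so that the $L_1$ error exceeds $\varepsilon$ with probability at most $\exp\{-n\varepsilon^2/2+o(n)\}$. We ask what becomes of the constant $1/2$ for the error density of a regression $y_i=m(x_i)+e_i$ with errors independent of the covariates. No positive distribution-free constant exists for the centred density, so we measure the loss up to translation. For every atomless design, no estimator has a distribution-free constant larger than $1/6$ as $\varepsilon\to0$, even if $m$ and the density are infinitely differentiable. The constant $1/6$ is attained as $\varepsilon\to0$ for twice the Kolmogorov distance, and for the $L_1$ error over partitions into any fixed number of intervals. This needs no smoothness or moment assumption. For the full $L_1$ error, the best constant lies between $1/8$ and $1/6$. For two equally likely design points it is $1/4$ in all these losses.

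AMS classification: 62G07, 62G08, 62G20, 60F10.

JEL classification: C13, C14.

Keywords: Nonparametric regression; Error density; Large deviations; Dvoretzky–Kiefer–Wolfowitz inequality; Lower bound.

## 1. Introduction

Let $(x_i,y_i)$ be i.i.d. copies of a random vector $(X,Y)$ in $R^p\times R$, with

$$y_i=m(x_i)+e_i,\qquad i=1,\dots,n. \tag{1.1}$$

The function $m$ is unknown. The errors are independent of the covariates and have an unknown density $f$. Their location is usually fixed by requiring

$$Ee_1=0,\qquad Ee_1^2<\infty. \tag{1.2}$$

Li and Chai (Discussion Paper A–554) study the kernel estimator $\hat f_n$ computed from Nadaraya–Watson residuals. Their Proposition 2.2, which they attribute to a manuscript of Zhang, Chai and Si, states an inequality of the form

$$P\{\|\hat f_n-f\|_1>\varepsilon\}\le C\exp\{-cn\varepsilon^2\}. \tag{1.3}$$

This paper studies how large a distribution-free constant $c$ can be when every estimator is allowed.

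For direct observations the answer is known. Devroye (1983) proved exponential convergence in $L_1$ at every density. Louani (2000) and Beirlant, Devroye, Györfi and Vajda (2001) found the exponents of kernel and histogram estimators, which behave like $\varepsilon^2/2$ for small $\varepsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) has the exponent $\varepsilon^2/2$ for twice the Kolmogorov distance.

Work on regression suggests that a smooth unknown $m$ costs nothing. Residual kernel estimators are $L_1$ consistent without smoothness of $f$ (Devroye, Felber, Kohler and Krzyżak, 2012). Under smoothness conditions, residuals give the same rates as the true errors (Samb, 2011; Györfi and Walk, 2013), and even the same sharp minimax constant (Efromovich, 2005). To first order, the empirical distribution of residuals differs from that of the errors only by a translation (Müller, Schick and Wefelmeyer, 2007).

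In (1.3) this translation must be removed, because the mean is too hard to estimate (Proposition 2.1 and the remark after Theorem 3.1). For integrable $w$ and $2\le k<\infty$, put

$$\|w\|_{[k]}=\sup\sum_{l=1}^k\Big|\int_{I_l}w\Big|,$$

where the supremum is over partitions of the line into $k$ intervals. Put $\|w\|_{[\infty]}=\|w\|_1$. Our losses are

$$d_k(g,f)=\inf_{t\in R}\|g(\cdot+t)-f\|_{[k]},\qquad 2\le k\le\infty. \tag{1.4}$$

Up to translation, $d_2$ is twice the Kolmogorov distance and $d_\infty$ is the $L_1$ distance.

We show that the unknown regression function still has a cost. The best distribution-free constants, as $n\to\infty$ and then $\varepsilon\to0$, are as follows.

| Law of $X$ | $d_k$, $2\le k<\infty$ | $d_\infty$ (full $L_1$) |
|---|---|---|
| one point (direct observation) | $1/2$ | $1/2$ |
| two equally likely points | $1/4$ | $1/4$ |
| any law without atoms | $1/6$ | between $1/8$ and $1/6$ |

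The lower bound on the error probability holds for every $n$. It uses finitely many smooth models, which depend on $\varepsilon$ but not on $n$. The upper bounds hold for every measurable $m$ and every $f$, with a factor $e^{o(n)}$ that depends on the model. We do not close the gap in the last entry.

Minimax criteria of this kind were studied by Puhalskii and Spokoiny (1998). Kester and Kallenberg (1986) showed that two-point large deviation bounds need not be attainable in parametric families. Our factor three has a counterpart in lattice geometry: the squared covering radius of a lattice is at most three times the mean squared distance to it. This was conjectured by Haviv, Lyubashevsky and Regev (2009) and proved by Magazinov (2020). It suggested the constant in Lemma 3.3, although our proof does not use it.

Section 2 contains the assumptions and some standard tools. Section 3 proves the lower and upper bounds. Section 4 treats designs with finitely many groups, such as the age groups of an income survey.

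## 2. Assumptions and Preliminaries

Let $\mu$ be the law of $X$, and let $P_{m,f}$ denote probability under (1.1). We use two classes of models.

(i) $\mathcal M$ contains all pairs $(m,f)$ with $m$ a Borel function and $f$ a density. Condition (1.2) is not imposed.

(ii) $\mathcal M_0$ contains the pairs for which $m$, $f$ and their derivatives of every order are bounded, and $f$ has mean zero and exponentially decreasing tails.

The best distribution-free exponent is

$$\Gamma_k(\varepsilon)=\sup_{(\hat f_n)}\ \inf_{(m,f)\in\mathcal M}\ \liminf_{n\to\infty}\ -\frac1n\log P_{m,f}\{d_k(\hat f_n,f)>\varepsilon\}. \tag{2.1}$$

The supremum is over all sequences of density estimators, which may depend on $\mu$, $k$ and $\varepsilon$. Every statement below about $\Gamma_k$ remains true if $\mathcal M$ is replaced by a class between $\mathcal M_0$ and $\mathcal M$. Each $d_k$ is a pseudometric, and $d_2\le d_k\le d_\infty$.

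Write $D$ for the Kullback–Leibler divergence. For densities $q$ and $g$, define, with $0/0=0$,

$$\chi(q,g)=\int\frac{3(q-g)^2}{q+2g}.$$

**Lemma 2.1.** For all densities $q,g,g'$,

$$\|q-g\|_1^2\le\chi(q,g)\le2D(q\|g),\qquad |\chi(q,g)-\chi(q,g')|\le14\|g-g'\|_1. \tag{2.2}$$

The function $t\mapsto\chi(q(\cdot+t),g)$ attains its infimum.

*Proof.* The first inequality is Cauchy–Schwarz with weight $(q+2g)/3$. The second follows by integrating

$$3(a-b)^2\le2(a+2b)\{a\log(a/b)-a+b\}$$

after division by $a+2b$. This elementary inequality is from Kemperman's (1969) proof of Pinsker's inequality. Next,

$$\chi(q,g)=\frac92-\frac{27}2\int\frac{qg}{q+2g}.$$

The function $ab/(a+2b)$ is 1-Lipschitz in each variable and lies between $0$ and $\min(a,b)$. This gives the Lipschitz bound. When $q$ is translated by $t$, the last integral is therefore nonnegative, continuous in $t$, and tends to zero as $|t|\to\infty$. So it attains its supremum. ∎

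**Lemma 2.2.** If $\hat P_n$ is the empirical law of $n$ independent observations from a law $P$ on $R$ points, then for every $w>0$,

$$\Pr\{D(\hat P_n\|P)>w\}\le(n+1)^Re^{-nw}.$$

*Proof.* See Cover and Thomas (2006), Theorem 11.2.1. ∎

We also use the usual change of measure. Let $Q\ll P$, and let $\Lambda_n=\log(dQ^n/dP^n)$. For every event $\Omega$ and every $a$,

$$P^n(\Omega)\ge e^{-a}\{Q^n(\Omega)-Q^n(\Lambda_n>a)\}. \tag{2.3}$$

The next proposition explains the translation in (1.4). It adapts the arguments of Bahadur and Savage (1956) and Bahadur, Gupta and Zabell (1980).

**Proposition 2.1.** Let $f$ satisfy (1.2), and suppose $\int e^{\lambda y}f(y)dy=\infty$ for all $\lambda>0$. Consider the models $(m+t,(\varphi f)(\cdot+t))$, where $\varphi$ is smooth and positive, $\varphi'$ has compact support, and $\varphi f$ is a density with mean $t$. If $\hat f_n$ is $L_1$ consistent in probability at all these models, then for $0<\varepsilon<2$,

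$$\frac1n\log P_{m,f}\{\|\hat f_n-f\|_1>\varepsilon\}\to0 .$$

*Proof.* Choose $t>0$ with $\|f(\cdot+t)-f\|_1>\varepsilon$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[0,\infty)$. For large $z$, the density $f_z$ proportional to $\psi(\cdot-z)f$ has mean at least $z-1$, and $D(f_z\|f)\le-\log P(e_1>z)$.

Choose $\delta\le t/(z-1)$ so that $g=(1-\delta)f+\delta f_z$ has mean $t$. Then $\|g-f\|_1\le2\delta$, so $\|g(\cdot+t)-f\|_1>\varepsilon$ for large $z$. By convexity,

$$D(g\|f)\le-\frac{t}{z-1}\log P(e_1>z).$$

The right side tends to zero along a sequence $z\to\infty$, because $f$ has no exponential moment.

Under the model $(m+t,g(\cdot+t))$, the event $\{\|\hat f_n-f\|_1>\varepsilon\}$ has probability tending to one. The divergence of this model from $(m,f)$ is $D(g\|f)$. Now (2.3) and the law of large numbers give the result. ∎

Li and Chai do not specify the class of densities in (1.3). Their assumptions allow polynomial tails, and these perturbations preserve their moment and smoothness conditions. Hence no estimator satisfies (1.3) for all the densities that their assumptions allow.

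## 3. Main Results

**Theorem 3.1. Lower bound for all estimators.** Put $v=1/12$ if $\mu$ has no atoms, and $v=1/12+1/(6J^2)$ if $\mu$ is uniform on $J$ points. In either case, let $0<\varepsilon<1/2$, let $N\ge2$ be an integer, and let

$$\lambda>\frac N{N-1}\log\frac1{1-2\varepsilon}.$$

There are models $(m_i,f_i)\in\mathcal M_0$, $0\le i<N$, such that for every $n$ and every estimator,

$$\max_iP_{m_i,f_i}\{d_2(\hat f_n,f_i)>\varepsilon\}\ge\frac1{2N}\exp\Big\{-\frac{nv\lambda^2}2-\lambda\sqrt{\frac{n\log(2N)}2}\Big\}. \tag{3.1}$$

Consequently,

$$\Gamma_k(\varepsilon)\le\frac v2\log^2(1-2\varepsilon),\qquad2\le k\le\infty. \tag{3.2}$$

*Proof.* We construct a path of densities whose endpoints are translates of each other. Up to translation it is a circle. Every estimate is far from some point of this circle, while data spread evenly around it fit all its points well.

*Step 1: the densities.* Choose $0<h<\lambda$ such that

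$$\varepsilon<\varepsilon_1:=\tfrac12\big(1-e^{-h(1-1/N)}\big).$$

Let $Z$ have density $e^{-|z|}/2$. Let $U$ be independent of $Z$, with an infinitely differentiable density supported in $[0,1/N]$. For real $\theta$, let $g_\theta$ and $G_\theta$ be the density and distribution function of

$$\lfloor Z/h+\theta\rfloor+U.$$

For every integer $l$,

$$g_{\theta+l}=g_\theta(\cdot-l). \tag{3.3}$$

Put $s=h|\theta-\theta'|$. The ratio of the densities of $Z+h\theta$ and $Z+h\theta'$ lies between $e^{-s}$ and $e^s$. Their divergence is $s-1+e^{-s}\le s^2/2$. Both bounds survive rounding and adding $U$, so

$$e^{-s}g_{\theta'}\le g_\theta\le e^sg_{\theta'},\qquad D(g_\theta\|g_{\theta'})\le s^2/2. \tag{3.4}$$

*Step 2: no density $g$ satisfies $d_2(g,g_{i/N})\le\varepsilon$ for all $0\le i<N$.* Suppose that $g$ does, and let $G$ be its distribution function. Choose $t_0,\dots,t_{N-1}$ with

$$\sup_y|G(y+t_i)-G_{i/N}(y)|<\varepsilon_1/2.$$

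By (3.3), the same holds for $i=N$ with $t_N=t_0-1$. Thus $t_{i+1}+1/N\le t_i$ for some $0\le i<N$, and so $G(t_{i+1}+1/N)\le G(t_i)$. With $\theta=i/N$ and $\theta'=(i+1)/N$, this gives

$$G_{\theta'}(1/N)-G_\theta(0)<\varepsilon_1.$$

The left side equals $P\{-a\le Z<b\}$, where $a=h\theta\ge0$, $b=h(1-\theta')\ge0$ and $a+b=h(1-1/N)$. But

$$P\{-a\le Z<b\}=1-\tfrac12e^{-a}-\tfrac12e^{-b}\ge\tfrac12(1-e^{-a-b})=\varepsilon_1,$$

a contradiction.

*Step 3: the models.* Choose a Borel map $T:R^p\to[0,1]$ such that $T(X)$ is uniform on $[0,1]$ in the atomless case, and on $\{0,1/J,\dots,(J-1)/J\}$ in the discrete case. Put

$$l_i(x)=\lfloor T(x)-i/N+1/2\rfloor,\qquad\Delta_i(x)=T(x)-i/N-l_i(x).$$

Then

$$-1/2\le\Delta_i<1/2,\qquad E\Delta_i(X)^2\le v. \tag{3.5}$$

Indeed, in the atomless case $\Delta_i(X)$ is uniform on $[-1/2,1/2)$. In the discrete case it is uniform on $J$ points of that interval with spacing $1/J$. Its variance is then $(1-J^{-2})/12$, and its mean has absolute value at most $1/(2J)$.

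Each $l_i$ is a constant plus the indicator of a Borel set. Fix $0<\gamma<1$. By regularity of $\mu$, there are a Borel set $B$ with $\mu(B)\ge1-\gamma$ and infinitely differentiable functions $\tilde l_i$, each constant outside a compact set, such that $\tilde l_i=l_i$ on $B$ for all $i$. Let $c_i$ be the mean of $g_{i/N}$, and define

$$m_i=c_i+\tilde l_i,\qquad f_i=g_{i/N}(\cdot+c_i).$$

These models belong to $\mathcal M_0$. Let $P_i$ be the corresponding law of $(X,Y)$. By (3.3), under $P_i$ the conditional density of $Y$ at $x\in B$ is $g_{T(x)-\Delta_i(x)}$.

*Step 4: change of measure.* Under a further law $Q$, let $X$ have law $\mu(\cdot\mid B)$, and let $Y$ have conditional density $g_{T(X)}$. By (3.4) and (3.5), $\log(dQ/dP_i)$ lies $Q$-almost surely in an interval of length $h$. Moreover, for small enough $\gamma$,

$$D(Q\|P_i)\le-\log(1-\gamma)+\frac{h^2v}{2(1-\gamma)}\le\frac{v\lambda^2}2.$$

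By Step 2, the events $\Omega_i=\{d_2(\hat f_n,f_i)>\varepsilon\}$ cover the sample space. One of them has $Q^n(\Omega_i)\ge1/N$. Take

$$a=nv\lambda^2/2+\lambda\sqrt{n\log(2N)/2}.$$

Hoeffding's inequality gives $Q^n\{\log(dQ^n/dP_i^n)>a\}\le1/(2N)$, and (2.3) proves (3.1).

One index $i$ occurs for infinitely many $n$, so $\Gamma_k(\varepsilon)\le v\lambda^2/2$. Let $\lambda$ decrease to its lower limit and then let $N\to\infty$ to get (3.2). ∎

*Remark.* Step 2 uses only that $G$ is nondecreasing, so the theorem also covers empirical distribution functions of residuals.

The same densities show that the translation in (1.4) is needed even with light tails. By symmetry of $Z$, the means of $g_0$ and $g_{1/2}$ differ by exactly $1/2$. Their centred versions are therefore at $L_1$ distance $2$, whereas $D(g_0\|g_{1/2})\le h^2/8$. Apply (2.3) to these two models with constant $m$, and let $h\to0$. For the loss $\|\hat f_n-f\|_1$ and any $\varepsilon<1$, the distribution-free exponent over $\mathcal M_0$ is zero.

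We now construct estimators. Put $L=\lceil\sqrt{\log n}\,\rceil$. Divide $[-L,L)^p$ into dyadic cubes of side $2^{-L}$, and add its complement as one more cell. Call these cells $A_j$. Divide the response line in the same way. For a law on the line, its histogram spreads the mass of each bounded cell uniformly over that cell, and spreads the remaining mass uniformly over $[L,L+1)$.

Let $\nu_j$ be the fraction of covariates in $A_j$. When $\nu_j>0$, let $q_j$ be the histogram of the corresponding responses. Measure the fit of a density $g$ by

$$\Phi_n(g)=\sum_{j:\nu_j>0}\nu_j\min_t\chi(q_j(\cdot+t),g). \tag{3.6}$$

Lemma 2.1 and Jensen's inequality give

$$\sum_j\nu_jd_\infty(q_j,g)\le\Phi_n(g)^{1/2},\qquad|\Phi_n(g)-\Phi_n(g')|\le14\|g-g'\|_1. \tag{3.7}$$

By the triangle inequality,

$$d_\infty(g,g')\le\Phi_n(g)^{1/2}+\Phi_n(g')^{1/2}. \tag{3.8}$$

**Lemma 3.1.** For every $\mu$, every $(m,f)\in\mathcal M$ and every $\rho>0$,

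$$\limsup_{n\to\infty}\frac1n\log P_{m,f}\{\Phi_n(f)>\rho^2\}\le-\frac{\rho^2}2.$$

*Proof.* Put $\mu_j=\mu(A_j)$, and ignore cells with $\mu_j=0$. Let $\bar q_j$ be the histogram of the law of $Y$ given $X\in A_j$. Put $\delta_j=d_\infty(\bar q_j,f)\le2$. We first show that

$$\sum_j\mu_j\delta_j\to0. \tag{3.9}$$

Averaging in $x$ over the cells and taking histograms in $y$ defines a linear contraction $\Pi_n$ of $L_1(\mu\otimes dy)$. It fixes the indicator of any given bounded dyadic box for large $n$. These indicators span a dense subspace, so $\Pi_nK\to K$ for every $K$. For $K(x,y)=f(y-m(x))$, the sum in (3.9) is at most the norm of $\Pi_nK-K$. This proves (3.9).

Fix $0<w<\rho^2/2$. There are $n^{o(1)}$ product cells. By Lemma 2.2 and the chain rule for divergence,

$$\sum_j\nu_j\log\frac{\nu_j}{\mu_j}+\sum_j\nu_jD(q_j\|\bar q_j)\le w \tag{3.10}$$

outside an event of probability at most $e^{-nw+o(n)}$. Both sums are nonnegative. On (3.10), Lemma 2.1 gives

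$$\Phi_n(f)\le2w+14\sum_j\nu_j\delta_j.$$

For every $b>0$, Jensen's inequality and (3.10) give

$$b\sum_j\nu_j\delta_j\le\sum_j\nu_j\log\frac{\nu_j}{\mu_j}+\log\sum_j\mu_je^{b\delta_j}\le w+e^{2b}\sum_j\mu_j\delta_j.$$

Choose $b$ with $2w+14w/b<\rho^2$. By (3.9), the event (3.10) implies $\Phi_n(f)\le\rho^2$ for all large $n$. Finally let $w\uparrow\rho^2/2$. ∎

By (3.8), the densities with $\Phi_n\le\rho^2$ form a set of diameter at most $2\rho$. To match Theorem 3.1 we need a centre within about $\sqrt3\rho$ of all of them. We find it by writing differences of densities on the quantile scale, which does not change under translation.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(0,1)$. For $r\in L_2(0,1)$ and a density $f$ with distribution function $F$, put

$$r[f]=f\cdot(r\circ F).$$

This is linear in $r$ and commutes with translation of $f$. Also $\int r[f]=\int_0^1r$ and $\|r[f]\|_1\le\|r\|$.

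**Lemma 3.2.** (a) For densities $q,g$ there is $r\in L_2(0,1)$ such that

$$q-g=r[(q+2g)/3],\qquad\int_0^1r=0,\qquad\|r\|^2=\chi(q,g).$$

(b) For densities $f,g$, any $r\in L_2(0,1)$ and $2\le k<\infty$,

$$\|r[f]-r[g]\|_{[k]}\le\|r\|\,(2k\|f-g\|_1)^{1/2}.$$

*Proof.* (a) Let $W$ be the distribution function of $w=(q+2g)/3$, and let $W^{-1}$ be its quantile function. Take $r=\{(q-g)/w\}\circ W^{-1}$. The claims follow because $W^{-1}(W(y))=y$ almost everywhere on $\{w>0\}$.

(b) Let $\phi$ be left continuous, with values $\pm1$ and at most $k-1$ jumps. Then

$$\int\phi\,(r[f]-r[g])=\int_0^1(\phi\circ F^{-1}-\phi\circ G^{-1})\,r.$$

The two compositions can differ at $u$ only if $u$ lies between $F(y)$ and $G(y)$ for a jump point $y$. These $u$ form a set of measure at most $k\sup|F-G|\le k\|f-g\|_1/2$. On it the difference has absolute value at most $2$. Apply Cauchy–Schwarz and take the supremum over $\phi$. ∎

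**Lemma 3.3.** Let $\Phi$ be defined as in (3.6) from any finite probability vector $(\nu_j)$ and any densities $q_j$. For every nonempty finite set $\mathcal G$ of densities there is a density $c$ such that

$$d_k(c,f)\le\sqrt3\,\Phi(f)^{1/2}+22\sqrt k\,\Phi(f)^{3/4} \tag{3.11}$$

for all $f\in\mathcal G$ and all $2\le k<\infty$.

*Proof. Step 1: construction.* For $g\in\mathcal G$, choose minimizing translations $t_{gj}$ in (3.6). Let $r_{gj}$ be given by Lemma 3.2(a) for the pair $q_j(\cdot+t_{gj})$, $g$. Put

$$s_{gj}=r_{gj}-\sum_l\nu_lr_{gl}.$$

Then

$$\sum_j\nu_js_{gj}=0,\qquad\sum_j\nu_j\|s_{gj}\|^2\le\sum_j\nu_j\|r_{gj}\|^2=\Phi(g). \tag{3.12}$$

Choose a probability vector $\pi$ on $\mathcal G$ that minimizes

$$\sum_g\pi_g\Phi(g)+\frac12\sum_j\nu_j\Big\|\sum_g\pi_gs_{gj}\Big\|^2. \tag{3.13}$$

Write $M=\sum_g\pi_g\Phi(g)$ and $\bar s_j=\sum_g\pi_gs_{gj}$. By (3.12), some index $o$ satisfies

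$$\|\bar s_o\|^2\le\sum_g\pi_g\|s_{go}\|^2\le M. \tag{3.14}$$

Define $c_0=q_o-\bar s_o[q_o]$, which has integral one. Let $c$ be its positive part, normalized to be a density. Since $(s-1)_+\le|s|^{3/2}/2$ for real $s$,

$$\|c-c_0\|_1=2\int_0^1(\bar s_o-1)_+\le M^{3/4}. \tag{3.15}$$

Now fix $f\in\mathcal G$ and put $\rho^2=\Phi(f)$. Comparing (3.13) at $\pi$ with its value at the point mass on $f$ gives

$$M\le\tfrac32\rho^2. \tag{3.16}$$

The derivative of (3.13) at $\pi$ in the direction of that point mass is nonnegative. Hence

$$\rho^2+\sum_j\nu_j\langle s_{fj},\bar s_j\rangle\ge M+\sum_j\nu_j\|\bar s_j\|^2\ge M. \tag{3.17}$$

*Step 2: a chain of translates.* For any $g\in\mathcal G$ and any $j$, put $\tau=t_{fj}-t_{gj}+t_{go}$ and

$$u_0=f,\qquad u_1=q_j(\cdot+t_{fj}),\qquad u_2=g(\cdot+t_{fj}-t_{gj}),\qquad u_3=q_o(\cdot+\tau).$$

By Lemma 3.2(a),

$$u_1-u_0=r_{fj}[w_1],\qquad u_2-u_1=-r_{gj}[w_2],\qquad u_3-u_2=r_{go}[w_3],$$

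where $w_l$ is a convex combination of $u_{l-1}$ and $u_l$. Also $c_0(\cdot+\tau)-u_3=-\bar s_o[u_3]$. Put

$$V=r_{fj}-r_{gj}+r_{go}-\bar s_o,\qquad S=\|r_{fj}\|+\|r_{gj}\|+\|r_{go}\|+\|\bar s_o\|.$$

Each of $w_1,w_2,w_3,u_3$ is within $L_1$ distance $S$ of $f$. Add the four identities, and use Lemma 3.2(b) to replace these four densities by $f$. This gives

$$d_k(c_0,f)\le\|V[f]\|_1+\sqrt{2k}\,S^{3/2}\le\|V\|+\sqrt{2k}\,S^{3/2}. \tag{3.18}$$

*Step 3: averaging over chains.* Draw $g$ from $\pi$ and $j$ from $\nu$, independently. We have

$$V=(r_{fj}-s_{gj})+(s_{go}-\bar s_o).$$

The expected inner product of $s_{go}-\bar s_o$ with $r_{fj}$ vanishes on averaging over $g$. Its expected inner product with $s_{gj}$ vanishes on averaging over $j$. Since $\sum_j\nu_j\bar s_j=0$, we also have $E\langle r_{fj},s_{gj}\rangle=\sum_j\nu_j\langle s_{fj},\bar s_j\rangle$. By (3.12), (3.14) and (3.17),

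$$E\|V\|^2\le\rho^2+2M-2\sum_j\nu_j\langle s_{fj},\bar s_j\rangle\le3\rho^2.$$

Next, $r_{go}=s_{go}+\sum_l\nu_lr_{gl}$ gives $(E\|r_{go}\|^2)^{1/2}\le2\sqrt M$. By (3.16),

$$(ES^2)^{1/2}\le\rho+4\sqrt M\le6\rho.$$

Average (3.18) and add (3.15) to obtain

$$d_k(c,f)\le\sqrt3\rho+\big\{6^{3/2}\sqrt{2k}+(3/2)^{3/4}\big\}\rho^{3/2}\le\sqrt3\rho+22\sqrt k\,\rho^{3/2}.\qquad∎$$

Fix a sequence of densities that is $L_1$ dense in the set of all densities. Let $\mathcal G_n$ consist of its first $n$ terms. Let $\tilde f_n$ be the density given by Lemma 3.3 for $\Phi_n$ and $\mathcal G_n$. Let $\check f_n$ minimize $\Phi_n$ over $\mathcal G_n$. Both depend only on the cell counts, which take finitely many values, so both are measurable. Neither uses $\mu$, $k$ or $\varepsilon$.

**Theorem 3.2. Distribution-free exponential bounds.** For every $\mu$, every $(m,f)\in\mathcal M$, every $\varepsilon>0$ and every $2\le k<\infty$,

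$$\limsup_{n\to\infty}\frac1n\log P_{m,f}\{d_k(\tilde f_n,f)>\varepsilon\}\le-\frac{\varepsilon^2}{6(1+10\sqrt{k\varepsilon})^2}, \tag{3.19}$$

$$\limsup_{n\to\infty}\frac1n\log P_{m,f}\{d_\infty(\check f_n,f)>\varepsilon\}\le-\frac{\varepsilon^2}8. \tag{3.20}$$

*Proof.* Choose nonrandom $g_n\in\mathcal G_n$ with $\|g_n-f\|_1\to0$. On the event $\Phi_n(f)\le\rho^2$, (3.7) gives $\Phi_n(g_n)\le\rho^2+o(1)$, with a nonrandom remainder. On this event, (3.11) and (3.8) give

$$d_k(\tilde f_n,f)\le\sqrt3\rho+22\sqrt k\,\rho^{3/2}+o(1),\qquad d_\infty(\check f_n,f)\le2\rho+o(1).$$

Lemma 3.1 with $\rho\uparrow\varepsilon/2$ proves (3.20).

For (3.19), let $\rho$ increase to the root $\rho_*$ of $\sqrt3\rho+22\sqrt k\rho^{3/2}=\varepsilon$. Since $\rho_*\le\varepsilon/\sqrt3$ and $22\cdot3^{-3/4}<10$, we have $\varepsilon\le\sqrt3\rho_*(1+10\sqrt{k\varepsilon})$. Lemma 3.1 now gives (3.19). ∎

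Theorems 3.1 and 3.2 together give the following.

**Corollary 3.1.** If $\mu$ has no atoms, then

$$\lim_{\varepsilon\to0}\frac{\Gamma_k(\varepsilon)}{\varepsilon^2}=\frac16,\qquad2\le k<\infty.$$

This also holds when $k$ depends on $\varepsilon$ and $k\varepsilon\to0$. For the full $L_1$ loss,

$$\frac{\varepsilon^2}8\le\Gamma_\infty(\varepsilon)\le\frac1{24}\log^2(1-2\varepsilon),\qquad0<\varepsilon<\frac12.$$

Lemma 3.1 and (3.8) also give a confidence region.

**Proposition 3.1.** For every $\mu$, every $(m,f)\in\mathcal M$ and every $\varepsilon>0$, the region

$$\{g:\Phi_n(g)\le\varepsilon^2\}$$

has $d_\infty$ diameter at most $2\varepsilon$. It misses $f$ with probability at most $\exp\{-n\varepsilon^2/2+o(n)\}$.

These are the guarantees of an $L_1$ ball of radius $\varepsilon$ around a histogram of the true errors. In particular, two models whose error densities are more than $2\varepsilon$ apart in $d_\infty$ can be distinguished with exponent $\varepsilon^2/2$. The usual reduction to testing two such models therefore cannot reveal the factor three. The loss arises when one estimate must be close to all the plausible densities at once.

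## 4. Application to Income Data Grouped by Age

Li and Chai regress income on age, which takes the 66 integer values from 20 to 85. We consider the idealized design in which $J$ groups are equally likely. No survey data are analysed here.

**Proposition 4.1.** Let $\mu$ be uniform on $J$ points. For $2\le k<\infty$,

$$\frac16\le\liminf_{\varepsilon\to0}\frac{\Gamma_k(\varepsilon)}{\varepsilon^2}\le\limsup_{\varepsilon\to0}\frac{\Gamma_k(\varepsilon)}{\varepsilon^2}\le\frac16+\frac1{3J^2}. \tag{4.1}$$

For all $2\le k\le\infty$, the limit exists and equals $1/2$ when $J=1$, and $1/4$ when $J=2$.

*Proof.* The bounds follow from (3.19) and (3.2), and the upper one also holds for $k=\infty$. At most $J$ cells are occupied, so the fullest has $\nu_j\ge1/J$. By Lemma 2.1, its histogram satisfies $d_\infty(q_j,f)^2\le J\Phi_n(f)$. Lemma 3.1 gives $\Gamma_k(\varepsilon)\ge\varepsilon^2/(2J)$ for all $k$. This matches the upper bound when $J=1$ or $2$. ∎

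With two groups, the best constant is thus attained by discarding the smaller group, although both groups have the same error density. With 66 groups, the two ends of (4.1) differ by less than $10^{-4}$.

The least favourable densities in Theorem 3.1 have many narrow peaks, as do responses heaped at round numbers. A shape restriction that excludes such peaks can remove the loss.

**Proposition 4.2.** Let $q_j^*$ be the symmetric decreasing rearrangement of $q_j$, and put $f_n^*=\sum_j\nu_jq_j^*$. If $f$ is symmetric about zero and unimodal, then for every $\mu$, every Borel $m$ and every $\varepsilon>0$,

$$P_{m,f}\{\|f_n^*-f\|_1>\varepsilon\}\le\exp\{-n\varepsilon^2/2+o(n)\}.$$

*Proof.* Rearrangement does not increase $L_1$ distances between nonnegative functions (Lieb and Loss, 2001, Theorem 3.5). It fixes $f$ and is unaffected by translation. Hence $\|q_j^*-f\|_1\le d_\infty(q_j,f)$. By (3.7), $\|f_n^*-f\|_1\le\Phi_n(f)^{1/2}$, and Lemma 3.1 applies. ∎

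For symmetric unimodal errors, this estimator therefore satisfies (1.3) with $c=1/2$ and with $e^{o(n)}$ in place of $C$, however heavy the tails.

## Reference

Bahadur, R.R., Gupta, J.C. and Zabell, S.L. (1980). Large deviations, tests, and estimates. In: Chakravarti, I.M., Ed., *Asymptotic Theory of Statistical Tests and Estimation*, Academic Press, 33–64.

Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems, *Ann. Math. Statist.*, **27**, 1115–1122.

Beirlant, J., Devroye, L., Györfi, L. and Vajda, I. (2001). Large deviations of divergence measures on partitions, *J. Statist. Plann. Inference*, **93**, 1–16.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.*, **11**, 896–904.

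Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models, *Statist. Probab. Lett.*, **82**, 173–179.

Efromovich, S. (2005). Estimation of the density of regression errors, *Ann. Statist.*, **33**, 2194–2227.

Györfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual, *Statistics & Risk Modeling*, **30**, 55–74.

Haviv, I., Lyubashevsky, V. and Regev, O. (2009). A note on the distribution of the distance from a lattice, *Discrete Comput. Geom.*, **41**, 162–176.

Kemperman, J.H.B. (1969). On the optimum rate of transmitting information, *Ann. Math. Statist.*, **40**, 2156–2177.

Kester, A.D.M. and Kallenberg, W.C.M. (1986). Large deviations of estimators, *Ann. Statist.*, **14**, 648–664.

Li, Z.Y. and Chai, G.X. Note on error density estimation in nonparametric regression and application to income data, Discussion Paper No. A–554, SFB 303, University of Bonn.

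Lieb, E.H. and Loss, M. (2001). *Analysis*, 2nd ed. American Mathematical Society.

Louani, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation, *J. Statist. Plann. Inference*, **90**, 177–182.

Magazinov, A. (2020). A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second moment of a lattice Voronoi cell, *Adv. Geom.*, **20**, 117–120.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18**, 1269–1283.

Müller, U.U., Schick, A. and Wefelmeyer, W. (2007). Estimating the error distribution function in semiparametric regression, *Statistics & Decisions*, **25**, 1–18.

Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference, *Bernoulli*, **4**, 203–272.

Samb, R. (2011). Nonparametric estimation of the density of regression errors, *C. R. Math. Acad. Sci. Paris*, **349**, 1281–1285.
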